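# One Set of Coins: A Short Analysis of Anchors for Linear Text Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anchors explains a text prediction by a few words whose presence makes that prediction likely. The main result of Lopardo, Precioso and Garreau (2023) is that, for a linear classifier on TF-IDF features, exhaustive Anchors picks words in decreasing order of coefficient times inverse document frequency. Their argument approximates the precision by a Gaussian tail, optimizes this approximation, and transfers the optimizer back. We prove the result directly by comparing two sums term by term. The proof covers every document length, intercept and tolerance, up to ties in precision, which are unavoidable. We also revisit their two intermediate propositions. The Gaussian approximation gets a short proof and a better bound. The statement about its optimizer is false as printed: we give a four-word counterexample and prove a corrected version.

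## 1 INTRODUCTION

An explanation method is hard to test on a complex model, because nobody knows what the correct explanation is. Linear models offer a natural check, since their coefficients show how much each word matters. Does Anchors (Ribeiro et al., 2018) find the words that matter most?

Lopardo, Precioso and Garreau (2023), hereafter LPG, answer positively in three steps:

1. Their Proposition 6 approximates the precision of an anchor by a Gaussian tail. It uses the Berry–Esseen theorem and a third absolute moment of the binomial law, computed with Kravchuk polynomials.
2. Their Proposition 7 optimizes this approximation by exchanging words, with the help of a function study.
3. Their Proposition 2, a stability result, leads back to the true precision when the best anchor is well separated from its competitors.

None of these steps is needed. Two anchors of the same length leave the same number of word occurrences exposed to deletion. Sort both lists of exposed occurrences by weight, and let one coin decide the fate of the $i$-th entry of both lists. The anchor made of the heaviest occurrences then does at least as well *on every outcome of the coins*.

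Sections 2 and 3 give the definitions, and Section 4 states the results. The proofs are in the Appendix, where the main one takes a few lines (Section A.1).

**Contributions.**

- We prove the ranking result for the exact precision, with no approximation and no condition on the intercept (Proposition 1).
- We strengthen LPG's Proposition 6 and remove the binomial moment computations from its proof (Proposition 2).
- We show that LPG's Proposition 7 cannot be proved as printed (Example 1). We prove its conclusion under two additional conditions, neither of which can be dropped (Proposition 3).

**Related work.** The framework and the ranking statement for Anchors are due to LPG. For explanations required to hold with certainty, the optimality of greedy selection on linear models was shown by Marques-Silva et al. (2020) and Barceló et al. (2020). The former proceed by induction, with one exchange per step.

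The closest work is Subercaseaux, Arenas and Meel (2025). Their Lemma 1 shows that greedy selection gives minimum probabilistic sufficient reasons for linear models on the uniform Boolean cube. If each word occurrence is read as a Boolean feature, that lemma yields the optimality statement in Proposition 1, so we do not claim this statement as new. The argument outlined in their Section 3.3 first establishes monotonicity along the greedy sequence and then compares features in pairs. Ours compares an arbitrary anchor with the greedy one in a single step, without exchanges, induction or that monotonicity.

The termwise domination behind our comparison is a standard property of greedy selection (Gale, 1968), and using the same coins twice is the usual monotone coupling. Section B reproduces a known argument from Stein's method.

## 2 ANCHORS FOR TEXT DATA

### 2.1 Setting and notation

Write $[\ell]=\{1,\dots,\ell\}$. The document $\xi$ to be explained has $b$ word occurrences and $d$ distinct words. Word $j$ occurs $m_j(x)$ times in a document $x$, and we set $m_j=m_j(\xi)$. Its inverse document frequency is $v_j>0$. A linear classifier on TF-IDF features has the form

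$$f(x)=\mathbf 1\Big\{\lambda_0+\sum_j\lambda_jv_j\,m_j(x)>0\Big\}.$$

Following LPG, we assume throughout that $f(\xi)=1$, that is,

$$\gamma:=\lambda_0+\sum_{j=1}^d\lambda_jv_jm_j>0 .$$

**We work with occurrences rather than words.** Each occurrence of word $j$ receives the *weight* $\lambda_jv_j$. Number the words by non-increasing weight and list their occurrences word after word. The weights of the $b$ occurrences are then

$$\alpha_1\ge\alpha_2\ge\dots\ge\alpha_b .$$

An *anchor* is a non-empty set $A\subseteq[b]$, and its *length* is $|A|$. Let $a_j$ count the occurrences of word $j$ in $A$. As in LPG, anchors with the same counts are identified. An anchor is *positive* if all its weights are positive. The *prefix* $[\ell]$ has counts of the form

$$(m_1,\dots,m_{j_0-1},a_{j_0},0,\dots,0),$$

which is the shape in LPG's ranking result.

### 2.2 Sampling and precision

Anchors perturbs $n$ copies of $\xi$. Independently for each occurrence outside $A$, it draws $s\sim\mathrm{Bin}(n,1/2)$ and masks this occurrence in a uniformly chosen set of $s$ copies. The mask is a token outside the dictionary, so masking amounts to deletion.

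A given set of copies is chosen with probability $\binom ns2^{-n}/\binom ns=2^{-n}$. Hence, in each copy, the occurrences outside $A$ are deleted independently with probability $1/2$, as LPG observed.

The *precision* of $A$ is the probability that a perturbed copy is classified as $1$. Deleting occurrence $k$ subtracts $\alpha_k$ from the score $\gamma$. Therefore

$$\mathrm{Prec}(A)=\mathbb P\Big(\sum_{k\notin A}\alpha_kR_k<\gamma\Big),\tag{1}$$

where the $R_k$ are independent fair coins with values in $\{0,1\}$. We also use this formula, and those below, for $A=\emptyset$, although $\emptyset$ is not an anchor.

## 3 EXHAUSTIVE $p$-ANCHORS

Fix a tolerance $\varepsilon>0$, by default $0.05$, and a real function $p$ on anchors. *Exhaustive $p$-Anchors* applies three filters:

1. keep the anchors with $p(A)\ge1-\varepsilon$;
2. among those, keep the shortest;
3. among those, keep the ones that maximize $p$.

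We call the remaining anchors *$p$-optimal*. The algorithm returns one of them uniformly at random. *Exhaustive Anchors* is the case $p=\mathrm{Prec}$.

## 4 ANALYSIS ON LINEAR CLASSIFIERS

### 4.1 The exact precision

Let $\ell^\star$ be the least $\ell\ge1$ such that $\mathrm{Prec}([\ell])\ge1-\varepsilon$. It exists because $\mathrm{Prec}([b])=1$. The main result is the following.

**Proposition 1 (Precision maximization).** *For every linear classifier with $f(\xi)=1$ and every $\varepsilon>0$:*

1. *Every anchor $A$ of length $\ell$ satisfies $\mathrm{Prec}(A)\le\mathrm{Prec}([\ell])$.*
2. *The prefix $[\ell^\star]$ is $\mathrm{Prec}$-optimal. It is positive if at least one weight is positive.*
3. *If $\ell^\star\ge2$ or $\mathrm{Prec}(\emptyset)<1-\varepsilon$, then every $\mathrm{Prec}$-optimal anchor is positive.*

Thus, up to ties, **exhaustive Anchors takes words by decreasing $\lambda_jv_j$ and stops as soon as the required precision is reached.** The proof is in Section A.1.

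Ties cannot be excluded in general. For a very large intercept, all anchors have precision $1$, and the algorithm returns a random word. LPG's stability result applies only when the $\mathrm{Prec}$-optimal anchor is unique. In every such case, Proposition 1 identifies the output as $[\ell^\star]$.

The same proof works for any common deletion probability. It also covers $\ell_2$-normalized TF-IDF when $\lambda_0=0$, since normalization then preserves the sign of the score.

### 4.2 The Gaussian approximation

The remaining results concern LPG's intermediate statements and are not used for Proposition 1. Set

$$N(A):=2\gamma-\sum_{k\notin A}\alpha_k=\lambda_0+\gamma+\sum_{k\in A}\alpha_k,\qquad \sigma(A):=\Big(\sum_{k\notin A}\alpha_k^2\Big)^{1/2}.\tag{2}$$

Let $\Phi$ be the standard normal distribution function and $\overline\Phi=1-\Phi$. LPG approximate the precision by $G(A):=\overline\Phi(L(A))$, where

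$$L(A):=\frac{-\lambda_0-\frac12\sum_j\lambda_jv_j(m_j+a_j)}{\sqrt{\frac14\sum_j\lambda_j^2v_j^2(m_j-a_j)}}=-\frac{N(A)}{\sigma(A)} .$$

So $G(A)=\Phi(N(A)/\sigma(A))$. If $\sigma(A)=0$, then $N(A)=2\gamma>0$ and we set $G(A)=1$. Write $\alpha_{\max}=\max_k|\alpha_k|$ and, when no weight vanishes, $\kappa=\alpha_{\max}/\min_k|\alpha_k|$.

**Proposition 2 (Gaussian approximation of the precision).** *If $\sigma(A)>0$, then*

$$|\mathrm{Prec}(A)-G(A)|\le 0.56\,\frac{\alpha_{\max}}{\sigma(A)} .$$

*In particular, if no weight vanishes and $|A|\le b/2$, the error is at most $0.8\,\kappa/\sqrt b$.*

Under the latter assumptions, the bound in LPG's Proposition 6 is

$$C\,\kappa^3\Big(\frac{\max_jm_j}{\min_jm_j}\Big)^{3/2}\frac1{\sqrt d},\qquad C\approx7.15.\tag{3}$$

Proposition 2 implies it, because $\kappa\ge1$ and $b\ge d$. It also shows that **unequal multiplicities cost nothing.** The proof, in Section A.2, uses the same Berry–Esseen inequality as LPG. Section B shows how to obtain (3) without citing that inequality.

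### 4.3 Maximizing the approximation

LPG's Proposition 7 assumes that the $\lambda_jv_j$ are distinct, that at least one is positive, and that $\lambda_0>-\gamma/2$. It asserts that exhaustive $G$-Anchors returns a positive prefix. (We read its condition "$a_j=0$ for $j\ge j_0$" as "for $j>j_0$".) This assertion fails.

**Example 1.** Let $\xi$ be "good good good bad", with weight $1$ for "good", weight $-7$ for "bad", and $\lambda_0=7$. Then $\gamma=3$, and all three assumptions hold. Equations (1) and (2) give:

| $A$ | $N(A)$ | $\sigma(A)^2$ | $G(A)$ | $\mathrm{Prec}(A)$ |
|---|---|---|---|---|
| $\emptyset$ | $10$ | $52$ | $\approx0.917$ | $15/16$ |
| {good} | $11$ | $51$ | $\approx0.938$ | $1$ |
| {bad} | $3$ | $3$ | $\approx0.958$ | $7/8$ |

At $\varepsilon=0.05$, the only $G$-optimal anchor is {bad}, which is neither positive nor a prefix. Exhaustive Anchors itself returns {good}, in agreement with Proposition 1.

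The faulty step is LPG's Lemma 1, which states that removing a negative word from an anchor decreases $L$. The removal increases $N$, but it also increases $\sigma$, and the second effect can dominate. Here $L(\{\text{good},\text{bad}\})\approx-2.83$, whereas $L(\{\text{good}\})\approx-1.54$.

Selecting a negative word is the only way in which the assertion can fail.

**Proposition 3 (Maximization of the approximation).** *Assume that the $\lambda_jv_j$ are distinct and that at least one is positive. Assume also that $\lambda_0\ge-\gamma$ or $\varepsilon\le1/2$. Let $A$ be $G$-optimal.*

1. *If $A$ contains no negative weight, then $A$ is a positive prefix.*
2. *Let $\varepsilon<1$ and $z=\Phi^{-1}(1-\varepsilon)$. Then $A$ contains no negative weight, provided that both of the following hold:*
   - *(a) $|A|\ge2$ or $G(\emptyset)<1-\varepsilon$;*
   - *(b) $z\,\alpha_{\max}\le2\sigma(A)$.*

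The proof is in Section A.3. If no weight vanishes and $|A|\le b/2$, condition (b) holds as soon as $b\ge z^2\kappa^2/2$. At the default tolerance, $b\ge1.36\,\kappa^2$ suffices. By comparison, the bound (3) is below $1$ only if $d>51\kappa^6$. Hence, at this tolerance, **the printed conclusion holds for every output of length at least two for which LPG's approximation bound is informative.**

Example 1 satisfies (a), so (b) cannot be dropped. The next example shows that (a) cannot be dropped either, however long the document.

**Example 2.** Take $b\ge2$ distinct words, one of weight $-3$ and the others with distinct weights in $[1,2]$. As $\lambda_0\to\infty$, we have $N(\{k\})/\lambda_0\to2$ for every $k$. Moreover, $\sigma(\{k\})$ does not depend on $\lambda_0$ and is strictly smallest at the negative word. For large $\lambda_0$, this word is therefore the only $G$-optimal anchor. Since $\kappa\le3$, condition (b) holds when $b$ is large.

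## 5 CONCLUSION

For linear classifiers, the ranking of words by $\lambda_jv_j$ is an exact property of the precision, and it follows from sorting the exposed occurrences. The Gaussian approximation is useful for estimating the value of the precision, but optimizing it can select a word that opposes the prediction. Like LPG's analysis, ours concerns exhaustive search and does not cover the approximate search of the released implementation.

---

# Appendix

**Organization.** Section A proves the three propositions, independently of one another. Section B gives an optional replacement for the only result that we cite without proof.

## A PROOFS

### A.1 Proof of Proposition 1: Precision maximization

*Part 1.* Let $k_1<\dots<k_r$ be the indices outside $A$, where $r=b-\ell$. Since $r-i$ of them come after $k_i$, we have $k_i\le b-(r-i)=\ell+i$. Hence $\alpha_{k_i}\ge\alpha_{\ell+i}$. The coins in (1) are i.i.d., so we may call them $R_1,\dots,R_r$ for both $A$ and $[\ell]$. As they are non-negative,

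$$\mathrm{Prec}(A)=\mathbb P\Big(\sum_{i=1}^r\alpha_{k_i}R_i<\gamma\Big)\le\mathbb P\Big(\sum_{i=1}^r\alpha_{\ell+i}R_i<\gamma\Big)=\mathrm{Prec}([\ell]).$$

*Part 2.* By Part 1, no anchor shorter than $\ell^\star$ reaches precision $1-\varepsilon$, and no anchor of length $\ell^\star$ beats $[\ell^\star]$. So $[\ell^\star]$ is optimal. If exactly $q\ge1$ weights are positive, the sum in (1) for $A=[q]$ is at most $0<\gamma$. Thus $\mathrm{Prec}([q])=1$, and $\ell^\star\le q$.

*Part 3.* Removing an occurrence of weight at most $0$ from an optimal anchor adds a non-positive term to the sum in (1). The precision therefore stays at least $1-\varepsilon$. This contradicts minimality if $\ell^\star\ge2$, and contradicts $\mathrm{Prec}(\emptyset)<1-\varepsilon$ if $\ell^\star=1$. ∎

### A.2 Proof of Proposition 2: Gaussian approximation of the precision

We use the Berry–Esseen inequality with the constant of Shevtsova (2010). If the $X_k$ are independent and centered, with variances summing to $1$, then

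$$\sup_t\Big|\mathbb P\Big(\sum_kX_k<t\Big)-\Phi(t)\Big|\le0.56\sum_k\mathbb E|X_k|^3 .$$

Take $X_k=\alpha_k(2R_k-1)/\sigma(A)$ for $k\notin A$. By (1) and (2),

$$\mathrm{Prec}(A)=\mathbb P\Big(\sum_{k\notin A}X_k<\frac{N(A)}{\sigma(A)}\Big),\qquad \sum_{k\notin A}\mathbb E|X_k|^3=\frac{\sum_{k\notin A}|\alpha_k|^3}{\sigma(A)^3}\le\frac{\alpha_{\max}}{\sigma(A)} .$$

This gives the first claim. If $|A|\le b/2$, then $\sigma(A)\ge\sqrt{b/2}\,\min_k|\alpha_k|$. The second claim follows since $0.56\sqrt2<0.8$. ∎

### A.3 Proof of Proposition 3: Maximization of the approximation

*Part 1.* Let $\ell=|A|$. The $i$-th largest weight of $A$ lies in $[0,\alpha_i]$. Suppose that it is smaller than $\alpha_i$ for some $i$. Then (2) gives

$$N([\ell])>N(A)\qquad\text{and}\qquad\sigma([\ell])<\sigma(A).$$

Moreover, $N(A)\ge0$. This follows from (2) if $\lambda_0\ge-\gamma$, and from $G(A)\ge1/2$ if $\varepsilon\le1/2$. Hence $G([\ell])>G(A)$, contradicting optimality.

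So $A$ and $[\ell]$ have the same weights. They have the same counts because the $\lambda_jv_j$ are distinct. Finally, if $\alpha_\ell=0$, then $\ell\ge2$ and $G([\ell-1])=G([\ell])$, contradicting minimality. Thus the prefix is positive.

*Part 2.* Suppose that $k\in A$ has weight $-\beta<0$. Set $A'=A\setminus\{k\}$ and $\sigma=\sigma(A)$. Since $G(A)\ge1-\varepsilon$, we have $N(A)\ge z\sigma$. Therefore

$$N(A')=N(A)+\beta\ge z\sigma+\beta\ge z\sqrt{\sigma^2+\beta^2}=z\,\sigma(A').$$

The second inequality is clear if $z\le0$. If $z>0$, it follows by squaring, because (b) gives $z^2\beta^2\le2z\sigma\beta$. Thus $G(A')\ge1-\varepsilon$. This contradicts minimality if $|A|\ge2$, and contradicts (a) if $|A|=1$. ∎

## B TECHNICAL RESULTS

The following lemma is a standard application of the zero-bias coupling of Goldstein and Reinert (1997); see Chen et al. (2011, Chapter 5). We include the proof so that (3) rests on no outside theorem.

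**Lemma 1 (Sums of random signs).** *Let $W=\sum_kc_k\eta_k$, where the $\eta_k$ are independent uniform signs, $\sum_kc_k^2=1$ and $0<|c_k|\le\delta$. Then $|\mathbb P(W<t)-\Phi(t)|\le5\delta$ for every $t$.*

*Proof.* Draw an index $I$ with $\mathbb P(I=k)=c_k^2$ and a uniform variable $U$ on $[-1,1]$, independently of each other and of the signs. Set $W_k=W-c_k\eta_k$ and $W^*=W_I+c_IU$. Then $W^*$ has a density and $|W^*-W|\le2\delta$. For every Lipschitz function $g$,

$$\mathbb E[Wg(W)]=\sum_k\frac{c_k}2\,\mathbb E\big[g(W_k+c_k)-g(W_k-c_k)\big]=\mathbb E[g'(W^*)].\tag{4}$$

Fix $s$, write $\psi=\Phi'$, and take

$$g(x)=\frac{\Phi(\min(x,s))\,\overline\Phi(\max(x,s))}{\psi(x)} .$$

This function is positive and continuous. For $x\ne s$, it satisfies

$$g'(x)=xg(x)+\mathbf 1\{x<s\}-\Phi(s).\tag{5}$$

For $x\ge0$ we have $x\overline\Phi(x)\le\int_x^\infty y\psi(y)\,dy=\psi(x)$. Applied to $|x|$, this gives $-\overline\Phi(s)\le xg(x)\le\Phi(s)$ for all $x$. Hence $|g'|\le1$ by (5), and $g(x)\le1$ for $|x|\ge1$. For $|x|\le1$,

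$$g(x)\le\frac{\Phi(x)\overline\Phi(x)}{\psi(x)}\le\frac1{4\psi(1)}<1.1 .$$

By (4), (5) and $\mathbb E|W|\le1$,

$$|\mathbb P(W^*<s)-\Phi(s)|=\Big|\mathbb E\big[W\big(g(W)-g(W^*)\big)+(W-W^*)g(W^*)\big]\Big|\le4.2\,\delta .$$

Finally, $\mathbb P(W^*<t-2\delta)\le\mathbb P(W<t)\le\mathbb P(W^*<t+2\delta)$. Since $\Phi$ is $0.4$-Lipschitz, the total error is at most $4.2\,\delta+0.8\,\delta=5\delta$. ∎

Using Lemma 1 in Section A.2, with $\delta=\alpha_{\max}/\sigma(A)$, replaces $0.56$ by $5$. Under the assumptions of LPG's Proposition 6, the error is then at most $5\sqrt2\,\kappa/\sqrt b$. This still implies (3), since $5\sqrt2<7.08$.
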